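# The Value of a Shared Minibatch: Optimal Dimension-Free Complexity of Stochastic Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-only training methods differ in how many times they evaluate a sample before drawing a new one. We determine what this choice is worth when the dimension is unrestricted and every loss evaluation is charged. The objective is a nonconvex expected loss with bounded gradient variance. The root-mean-square curvature of the sample losses is bounded by an unknown matrix with eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$. We give a random-subspace method that finds an $\varepsilon$-stationary point with $\widetilde O\big(\varepsilon^{-3}\sum_i\min\{i,1/\varepsilon\}\lambda_i\big)$ evaluations, in any dimension. For $\lambda_i\propto i^{-a}$ with $a>1$, this is $\widetilde O(\varepsilon^{-\max\{3,\,5-a\}})$, and we prove that no randomized algorithm has a smaller exponent. For algorithms that evaluate each sample at most twice, the optimal exponent is $4$ for every $a>1$. Sharing samples among many evaluations therefore saves a polynomial factor in forward passes. For $a\ge2$ it recovers the exponent of variance-reduced gradient methods.

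## 1. Introduction

Zeroth-order methods train a model from loss values alone. MeZO [16] evaluates each minibatch at two points and then discards it. MpSub, proposed by Wang, Yao and Xie [21], evaluates each minibatch at $2p+2$ points of a random $p$-dimensional subspace. Its authors compare the two methods experimentally at an equal number of forward passes. Their analysis is for a deterministic objective. They leave open the case of changing minibatches, and ask whether curvature can be exploited without quadratic interpolation. Behind their comparison lies a basic question: when the dimension is far larger than the budget, can any method gain by evaluating a minibatch more than twice, and by how much?

Existing results answer neither part. In dimension $n$, two-point methods need $O(n\varepsilon^{-4})$ evaluations to reach gradient norm $\varepsilon$ [13, 17]. This is optimal without smoothness of the individual losses [22]. With such smoothness, variance reduction gives $O(n\varepsilon^{-3})$ [12, 15], and the exponent $3$ is optimal even for gradient methods [2]. Recent bounds for subspace trust-region methods with sample reuse are also polynomial in $n$ [20].

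Another line of work replaces $n$ by a spectral quantity of the Hessian [16, 23, 24]. Akiyama [1] needs only a pointwise trace-norm bound. Peng, Tang and Jia [19] find the optimal cost under a trace bound when there is no noise. For the stochastic nonconvex problem, we know of no dimension-free bound below $\varepsilon^{-4}$.

The method nearest to ours is MpSub itself. We keep its Gaussian frames, its central differences on shared samples, and its step to the boundary of a trust region. Three things change. A frame is kept for many steps. The momentum is a gradient estimate in the subspace. The directions measured on a sample are chosen from curvature observed on earlier samples.

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_\xi\,\ell(x;\xi)$$
under Assumption 3.1 below. Let $\mathsf N_\infty(\varepsilon)$ be the number of evaluations needed in the worst case over all dimensions. Let $\mathsf N_2(\varepsilon)$ be the same number for algorithms that evaluate each sample at most twice. For every summable sequence of eigenvalue bounds, Theorem 3.6 shows that
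$$\mathsf N_\infty(\varepsilon)=\widetilde O\big(\kappa(\varepsilon)\,\varepsilon^{-3}\big),\qquad \kappa(\varepsilon):=\sum_{i\ge1}\min\{i,1/\varepsilon\}\,\lambda_i .$$
For $\lambda_i=Li^{-a}$, Theorem 4.4 determines both exponents:

| | $1<a<2$ | $a\ge2$ |
|---|---|---|
| $\mathsf N_2(\varepsilon)$ | $\varepsilon^{-4+o(1)}$ | $\varepsilon^{-4+o(1)}$ |
| $\mathsf N_\infty(\varepsilon)$ | $\varepsilon^{-(5-a)+o(1)}$ | $\varepsilon^{-3+o(1)}$ |

The first row covers MeZO with any learning rate, batch size, momentum or perturbation distribution.

The upper bound rests on three facts. One random subspace of dimension $\widetilde O(1/\varepsilon)$ captures the gradient at every point of a large ball. The covariance of a noise increment grows at most linearly with distance. Finally, the unknown eigenvectors of these covariances can be learned at only logarithmic extra cost.

Several tools are borrowed. Recursive gradient estimates are from [12, 18], and their arrangement on a binary tree is from [3]. The square-root trace potential is that of full-matrix AdaGrad [11], and our sampling probabilities are a form of Neyman allocation. Lemma 3.2 applies Landau's classical interpolation argument. Random subspaces in model-based methods go back at least to [7]. The lower bounds use hidden, sequentially revealed vectors as in [2, 6], nested so that a long sequence fits in few dimensions. Earlier low-dimensional lower bounds appear in [5], and information bounds for convex two-point feedback in [10].

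## 2. The shared-sample subspace method

The method takes a large integer $m$, of order $\varepsilon^{-1}\log(1/\varepsilon)$, and the number $\kappa=\kappa(1/m)$. Its parameters are
$$\Delta=\frac1m,\quad \mu=\frac{2\kappa}{m^2},\quad p=\lceil 64m\log(4m)\rceil,\quad q=\Big\lceil\frac1\mu\Big\rceil,\quad K=\Big\lceil\frac{m^2}{q}\Big\rceil,\quad \eta=m^{-6},\quad h=m^{-12}.$$
Here $\Delta$ is the trust-region radius and $p$ is the subspace dimension. The method runs $K$ epochs of $q$ steps each.

**Algorithm 1.** For $k=0,\dots,K-1$:

1. **Frame.** Draw $D\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,1/p)$ entries. Put $\varphi(y;\xi)=\ell(x_k+Dy;\xi)$, $y_0=0$ and $S=I_p$.
2. **Initial model.** Let $g_0$ be the central-difference estimate of $\nabla\varphi(0;\xi)$, averaged over $m^2$ fresh samples.
3. For $t=1,\dots,q$:
   - **Step.** Set $y_t=y_{t-1}-\Delta g_{t-1}/\|g_{t-1}\|$, with $0/0=0$.
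   - **Model update** (if $t<q$). Let $b$ be the largest power of two dividing $t$, and put $t'=t-b$ and $\delta=b\Delta$. For each of $bm$ fresh samples, apply Algorithm 2 to
   $$w=\delta^{-1/2}\big(\nabla\varphi(y_t;\xi)-\nabla\varphi(y_{t'};\xi)-g_{t-1}+g_{t'}\big).\tag{1}$$
   Set $g_t=g_{t-1}+\sqrt\delta\cdot(\text{average of the returned vectors})$.
4. Set $x_{k+1}=x_k+Dy_q$.

Return one of the $Kq$ points $x_k+Dy_t$, $0\le t<q$, uniformly at random.

### 2.1. Subspace model and step

Write $\varphi(y)=f(x_k+Dy)$. The vector $g_t$ estimates $\nabla\varphi(y_t)$, and each step minimizes the resulting linear model on a ball of radius $\Delta$. The update compares $y_t$ with the earlier point $y_{t'}$ on the same samples. The map $t\mapsto t'$ removes one nonzero binary digit, so errors accumulate over only logarithmically many updates.

### 2.2. Choice of directions

The vector $w$ in (1) is not computed directly. A *measurement* $[e]$ of $e^\top w$ replaces its two directional derivatives by central differences of spacing $h$. It costs four evaluations of one sample.

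**Algorithm 2.** Given $w$ and the current matrix $S$, with orthonormal eigenpairs $(s_i,u_i)$:

1. Draw $z_1,z_2,z_3\sim\mathcal N(0,I_p)$ and set $X=3\eta^2+\sum_{j=1}^3[S^{-1/4}z_j]^2$.
2. Select each $i$ independently with probability $\pi_i=\min\{1,\ 1/p+X\sqrt{s_i}\}$. The returned vector is $\hat w=\sum_{i\text{ selected}}[u_i]\,u_i/\pi_i$.
3. Independently, with probability $1/p$, measure all coordinates of $w$. Call the result $\tilde w$, and replace $S$ by $S+\tilde w\tilde w^\top$.

Thus $S$ records the directions in which sample gradients change, and $X$ decides how many measurements the current sample receives.

### 2.3. Storage

As in [16, 21], the frame can be regenerated from seeds and applied to the weights in place. The remaining storage is $O(p^2)$ numbers, independently of $n$. We count only loss evaluations, and not arithmetic.

## 3. Theoretical Analysis

Fix a positive nonincreasing sequence $(\lambda_i)$ with $\tau=\sum_i\lambda_i<\infty$. By rescaling $x$ and $\ell$, we normalize the initial gap and the gradient variance to one.

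**Assumption 3.1.** Each $\ell(\cdot;\xi)$ is $C^2$, and $f$ can be differentiated twice under the expectation. There is a matrix $H\succeq0$, whose $i$th largest eigenvalue is at most $\lambda_i$, such that for all $x,u\in\mathbb R^n$,
$$f(x_0)-\inf f\le1,\qquad \mathbb E\|\nabla\ell(x;\xi)-\nabla f(x)\|^2\le1,\qquad \mathbb E\big(u^\top\nabla^2\ell(x;\xi)u\big)^2\le(u^\top Hu)^2 .$$

The last condition holds if $-H\preceq\nabla^2\ell\preceq H$. It also holds for a linear predictor whose loss has bounded second derivative, provided the features have bounded kurtosis in every direction. Then $H$ is a multiple of their second-moment matrix.

An algorithm knows $n$, $\varepsilon$ and $(\lambda_i)$, but not $H$. It may draw independent samples and return to old ones, and it learns about them only through values $\ell(x;\xi)$. Each value counts as one evaluation. We define $\mathsf N_\infty(\varepsilon)$ as the least budget with which a randomized algorithm returns $\hat x$ satisfying $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ on every instance, in every dimension. We define $\mathsf N_2(\varepsilon)$ in the same way, allowing at most two evaluations per sample.

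In this section $C$ denotes constants depending only on $\lambda_1$ and $\tau$. We take $m$ large. Since $\lambda_1\le\kappa\le m\tau$, we have
$$\mu\le1,\qquad \mu q\le2,\qquad q\le m^2/\kappa,\qquad K\le C\kappa .$$

### 3.1. Noise increments and random subspaces

Write $\|u\|_H^2=u^\top Hu$ and $Z=\ell-f$. Polarization, followed by rescaling of $u$ and $v$, gives $\|u^\top\nabla^2\ell\,v\|_{L^2}\le\|u\|_H\|v\|_H$. Integrating along a segment,
$$\big\|u^\top(\nabla\ell(x;\xi)-\nabla\ell(x';\xi))\big\|_{L^2}\le\|u\|_H\|x-x'\|_H.\tag{2}$$
These bounds also hold for $f$ and for $Z$. At long distances, the variance bound improves (2).

**Lemma 3.2 (Noise increments).** For all $x,s,u\in\mathbb R^n$,
$$\big\|u^\top(\nabla Z(x+s;\xi)-\nabla Z(x;\xi))\big\|_{L^2}\le2\|s\|^{1/2}\|u\|_H .$$

*Proof.* Let $\psi(t)=Z(x+s+tu;\xi)-Z(x+tu;\xi)$. Assumption 3.1 gives $\|\psi(t)\|_{L^2}\le\|s\|$ and $\|\psi''(t)\|_{L^2}\le2\|u\|_H^2$ for all $t$. Compare $\psi'(0)$ with $(\psi(t)-\psi(-t))/(2t)$ by Taylor's formula with integral remainder. This gives $\|\psi'(0)\|_{L^2}\le\|s\|/t+t\|u\|_H^2$. Minimize over $t>0$. ∎

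Let $P$ project onto the span of $m$ leading eigenvectors of $H$, with $P=I$ if $n\le m$. Put $P^\perp=I-P$ and $G=D^\top HD$. The capture lemma of [21] concerns one point, fixed before the frame is drawn. We need a version for all points that an epoch can reach.

**Lemma 3.3 (Uniform gradient capture).** Conditionally on $x_k$, the following hold together with probability at least $1-5e^{-p/64}$:

- (a) $\|PD\|\le2$ and $\|H^{1/2}P^\perp D\|\le2\sqrt\mu$;
- (b) $\operatorname{tr}G\le4\tau$ and $\mathbb E_\xi\|D^\top\nabla Z(x_k;\xi)\|^2\le4$;
- (c) $\|\nabla f(x_k+Dy)\|\le2\|\nabla\varphi(y)\|+30\Delta$ for all $\|y\|\le q\Delta$.

*Proof.* We use two standard Gaussian bounds [9, 14]. For a fixed matrix $A$ and a fixed subspace $V$, each of the inequalities
$$\sqrt p\,\|AD\|\le\|A\|_F+\|A\|(\sqrt p+t),\qquad \sqrt p\min_{v\in V,\ \|v\|=1}\|D^\top v\|\ge\sqrt p-\sqrt{\dim V}-t$$
fails with probability at most $e^{-t^2/2}$.

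The definition of $\kappa$ gives $\lambda_m\le\mu$ and $\sum_{i>m}\lambda_i\le\mu m/2$. The first inequality with $t=\sqrt p/2$ therefore gives (a).

The two quantities in (b) are nonnegative combinations of $\chi^2_p/p$ variables, with total weights at most $\tau$ and $1$. We have $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$. By the Jensen and Markov inequalities, each bound fails with probability at most $e^{-p/2}$.

For (c), put $R=q\Delta$. Choose a net of mesh $R\sqrt{\mu/\lambda_1}$ in the ball of radius $2R$ of $\operatorname{range}P$. Since $\mu\ge2\lambda_1/m^2$, at most $(4m)^m$ points are needed. For each net point $s$, define
$$V_s=\operatorname{range}P+\operatorname{span}\{\nabla f(x_k+s)\}.$$
These subspaces do not depend on $D$, and their dimensions are at most $m+1\le p/16$. Hence $\|D^\top v\|\ge\|v\|/2$ on all of them, except with probability $(4m)^me^{-p/32}\le e^{-p/64}$.

Now let $x=x_k+Dy$ with $\|y\|\le R$, and let $s$ be the net point nearest to $PDy$. By (a), $\|x-x_k-s\|_H\le3\sqrt\mu R$. By (2),
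$$\nabla f(x)=\nabla f(x_k+s)+H^{1/2}c\qquad\text{for some }\|c\|\le3\sqrt\mu R .$$
Thus $\nabla f(x)=v+P^\perp H^{1/2}c$ with $v\in V_s$. The second term has norm at most $3\mu R$, and its image under $D^\top$ has norm at most $6\mu R$. Consequently
$$\|\nabla f(x)\|\le2\|D^\top v\|+3\mu R\le2\|D^\top\nabla f(x)\|+15\mu R .$$
Finally, $\mu R\le2\Delta$. ∎

We call a frame *good* if it satisfies (a)–(c).

### 3.2. Learning the directions

The next lemma needs only second moments. Its matrix $B$ is unknown to the algorithm.

**Lemma 3.4 (Accuracy and cost of Algorithm 2).** Start with $S=I_p$ and apply Algorithm 2 to random vectors $w_1,\dots,w_N$, each of which may depend on the past. Suppose that all measurement errors are at most $\eta$, and that $N\eta^2\le1$.

- (a) Each output is $\hat w=w+\zeta+\beta$, where $\|\beta\|\le p^{3/2}\eta$. Conditionally on $w$ and the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le2$.
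- (b) For a fixed $B\succ0$, put $V=\operatorname{tr}B\cdot\sum_j\mathbb E\,w_j^\top B^{-1}w_j$. The expected number of measurements is at most $C\big(N+V+p^3\log(p+V)\big)$.

*Proof.* (a) Let $\beta$ collect the measurement errors of step 2. Its bound follows from $\pi_i\ge1/p$. Put $c=w^\top S^{-1/2}w$. The exact sum of squares in step 1 equals $c\chi_3^2$ and is at most $2X$. Given $X$, the vector $\zeta$ is centered, with second moment
$$\sum_i(u_i^\top w)^2\Big(\frac1{\pi_i}-1\Big)\le\frac cX\le\frac2{\chi^2_3}.$$
Since $\mathbb E(1/\chi_3^2)=1$, part (a) follows.

(b) Define $\tilde w$ for every call, whether or not step 3 is executed, and put $\tilde c=\tilde w^\top S^{-1/2}\tilde w$. Since $S\succeq I$, the conditional mean of $X$ is at most $6c+9\eta^2\le12\tilde c+21p\eta^2$. The conditional expected cost of a call is therefore at most
$$5+Y+21p\eta^2\operatorname{tr}S^{1/2},\qquad Y:=\min\{p,\ 12\tilde c\operatorname{tr}S^{1/2}\}.$$
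Let $\mathcal T$ be the final value of $(\operatorname{tr}S^{1/2})^2$. The third terms sum to at most $21p\mathcal T$. The coin in step 3 is independent of $Y$. Hence $\mathbb E\sum Y$ is $p$ times the expected sum over the calls that update $S$.

Consider an update $S^+=S+\tilde w\tilde w^\top$. If $\tilde w^\top S^{-1}\tilde w>1$, it at least doubles $\det S$. There are at most $p\log_2\mathcal T$ such updates, and each has $Y\le p$. Otherwise $S^+\preceq2S$. Operator monotonicity of the square root and concavity of its trace then give
$$\tilde c\le\sqrt2\,\tilde w^\top(S^+)^{-1/2}\tilde w\le2\sqrt2\,\big(\operatorname{tr}(S^+)^{1/2}-\operatorname{tr}S^{1/2}\big).$$
These updates contribute at most $34\mathcal T$ in total. The expected cost is thus at most $5N+55p\,\mathbb E\mathcal T+p^3\log_2\mathbb E\mathcal T$.

It remains to bound $\mathbb E\mathcal T$. Let the columns of $W$ be the exact vectors $w_j$ of the updating calls. The matrix of their measurement errors has nuclear norm at most $p\eta\sqrt N\le p$. So
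$$\sqrt{\mathcal T}\le2p+\|W\|_*\le2p+\sqrt{\operatorname{tr}B}\,\|B^{-1/2}W\|_F .$$
It follows that $\mathbb E\mathcal T\le8p^2+2V/p$. ∎

### 3.3. Global complexity

Write $e_t=g_t-\nabla\varphi(y_t)$.

**Proposition 3.5 (One epoch).** Condition on $x_k$ and a good frame. Suppose that all measurement errors, including those in $g_0$, are at most $\eta$. Then $\mathbb E\|e_t\|^2\le C\Delta^2\log^2m$ for all $t<q$. The expected number of evaluations in the epoch is at most $Cm^3\log^4m$.

*Proof.* Fix $t$, and let $r$ be the difference $\nabla\varphi(y_t;\xi)-\nabla\varphi(y_{t'};\xi)$ minus its mean over $\xi$. The displacement $s=D(y_t-y_{t'})$ satisfies $\|Ps\|\le2\delta$ and $\|P^\perp s\|_H\le2\sqrt\mu\,\delta$. Apply Lemma 3.2 to the displacement $Ps$, and (2) to $P^\perp s$. Since $\mu\delta\le2\Delta\le1$, we obtain
$$\mathbb E_\xi\,rr^\top\preceq\big(2\sqrt{2\delta}+2\sqrt\mu\,\delta\big)^2G\preceq25\,\delta\,G.\tag{3}$$

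The epoch makes $N\le qm\log_2(2q)$ calls to Algorithm 2, so $N\eta^2\le1$. By (1) and Lemma 3.4(a), $e_t-e_{t'}$ is the average of $bm$ vectors $r+\sqrt\delta\,\zeta+\sqrt\delta\,\beta$. The vectors $r+\sqrt\delta\,\zeta$ are martingale differences with second moments at most $C\delta$. Also $\sqrt\delta\,\|\beta\|\le\Delta$. Hence
$$\mathbb E\|e_t-e_{t'}\|^2\le C\delta/(bm)+C\Delta^2\le C\Delta^2 .$$
Lemma 3.3(b) gives $\mathbb E\|e_0\|^2\le C\Delta^2$. The triangle inequality in $L^2$ along $t\mapsto t'$ proves the first claim.

For the cost, Lemma 3.3(a) gives
$$\operatorname{tr}G^{1/2}=\|H^{1/2}D\|_*\le2\sum_{i\le m}\sqrt{\lambda_i}+2p\sqrt\mu .$$
By Cauchy–Schwarz, $(\sum_{i\le m}\sqrt{\lambda_i})^2\le\kappa\sum_{i\le m}1/i$. Thus $\Gamma:=1+\operatorname{tr}G^{1/2}$ satisfies $\Gamma^2\le C\kappa\log^2m$. Choose $B=G^{1/2}+(\Gamma/p)I$. Then
$$\operatorname{tr}B\le2\Gamma,\qquad \operatorname{tr}(GB^{-1})\le\Gamma,\qquad\|B^{-1}\|\le p/\Gamma .$$

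Write $\sqrt\delta\,w=r+d-e_{t-1}+e_{t'}$, where $d=\nabla\varphi(y_t)-\nabla\varphi(y_{t-1})$. By (2), $dd^\top\preceq C\Delta^2G$. Using (3), the first claim and $\delta\ge\Delta$,
$$\operatorname{tr}B\cdot\mathbb E\,w^\top B^{-1}w\le C\big(\Gamma^2+p\Delta\log^2m\big)\le C\kappa\log^3m .$$
Since $q\kappa\le m^2$, Lemma 3.4(b) applies with $V\le Cm^3\log^4m$. Computing $g_0$ takes a further $2pm^2$ evaluations. ∎

**Theorem 3.6 (Dimension-free upper bounds).** For all sufficiently small $\varepsilon$,
$$\mathsf N_\infty(\varepsilon)\le C\,\kappa(\varepsilon)\,\varepsilon^{-3}\log^8(1/\varepsilon),\qquad \mathsf N_2(\varepsilon)\le C\varepsilon^{-4}.$$

*Proof.* By Lemma 3.3, all $K$ frames are good with probability $1-o(1)$.

We first account for finite differences. A central difference in a direction $u\in\mathbb R^p$ has $L^2$ error at most $h\,u^\top Gu/2$. For each sample, the at most $2p+3$ candidate directions are independent of that sample. With a good frame, each candidate measurement thus has mean squared error at most $Cmp^2h^2$. The whole run has at most $m^5$ candidates. The probability that one of their errors exceeds $\eta$ is at most $Cm^6p^2h^2/\eta^2=o(1)$. We may therefore analyze the run in which all errors are clipped to $[-\eta,\eta]$.

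With a good frame, $\nabla\varphi$ is $4\tau$-Lipschitz, so
$$\varphi(y_{t+1})\le\varphi(y_t)-\Delta\|\nabla\varphi(y_t)\|+2\Delta\|e_t\|+2\tau\Delta^2 .$$
Sum this over the epochs before the first bad frame. The total decrease is at most $1$, and $\Delta Kq\ge m$. Proposition 3.5 and Lemma 3.3(c) give
$$\mathbb E\big[\|\nabla f(\hat x)\|\,\mathbf 1\{\text{all frames are good}\}\big]\le C\,\frac{\log m}{m}.$$
The expected cost of these epochs is at most $C\kappa m^3\log^4m$. Stop the run if it uses ten times this amount, and take $m=\lceil C'\varepsilon^{-1}\log(1/\varepsilon)\rceil$ with $C'$ large. Markov's inequality gives success probability at least $2/3$. The first bound follows because $\kappa(1/m)\le m\varepsilon\,\kappa(\varepsilon)$.

The second bound is the usual effective-rank argument [16, 24]. Take $x^+=x-\alpha\,d\,z$, where $z\sim\mathcal N(0,I_n)$ and $d$ is the central difference of a fresh sample along $z$, with spacing $\alpha$. Since $\mathbb E[(z^\top v)^2\|z\|_H^2]\le3\tau\|v\|^2$,
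$$\mathbb Ef(x^+)\le f(x)-\alpha\|\nabla f(x)\|^2+C\alpha^2\big(1+\|\nabla f(x)\|^2\big).$$
Let $\alpha$ be a small multiple of $\varepsilon^2$. After $C\varepsilon^{-4}$ steps, a random iterate has $\mathbb E\|\nabla f\|^2\le\varepsilon^2/3$. ∎

## 4. Lower Bounds

We now take $\lambda_i=Li^{-a}$, with $L>0$ and $a>1$ fixed. The hard instance forces an algorithm to estimate $T$ Gaussian vectors, one after another. Spectral decay leaves few strongly curved directions, so these $T$ problems must share the same coordinates. Their order is enforced using about $T^{1/J}$ further coordinates, where $J$ is a large fixed integer.

Auxiliary notation in this section is independent of Sections 2 and 3. The constants $c,C>0$ may depend on $a$, $L$ and $J$.

### 4.1. The hard objective

Fix integers $M\ge1$ and $r\ge k\ge1$, and a number $\omega\ge1$. Choose smooth nonincreasing functions $A,B,Q:[0,\infty)\to[0,1]$, constant near $0$, such that

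- $A=1$ on $[0,\frac14]$ and $A=0$ on $[\frac12,\infty)$;
- $B'\le-1$ on $[\frac14,\frac12]$ and $B=0$ on $[\frac34,\infty)$;
- $Q'\le-\frac14$ on $[\frac14,2]$ and $Q=0$ on $[3,\infty)$.

Let $\rho:\mathbb R^r\to\mathbb R^r$ be smooth and $1$-Lipschitz, with $\rho(y)=y$ for $\|y\|\le4$ and $\rho(y)=0$ for $\|y\|\ge C\omega$. We also require $\|\partial_w^2\rho\|\le C\|w\|^2/\omega$, where $\partial_w$ is the derivative in direction $w$. A fixed radial map, dilated by $\omega$, has these properties. Put
$$C_1=130\sup|A'|+4,\qquad R_j^2=6\big((65+C_1)M\big)^{j-1}.$$

We define random pairs of functions $(V,s)$ recursively. At level $0$ the variable is $y\in\mathbb R^r$. Draw a *target* $v\sim\mathcal N(0,I_r/r)$ and set
$$V=v^\top\rho(y),\qquad s=A(\|y-v\|).$$

At level $j\ge1$, take $M$ independent copies $(V^i,s^i)$, $0\le i<M$, of level $j-1$, all in the same variables. Add new variables $z_1,\dots,z_M\in\mathbb R^k$. Draw independent *keys* $u_1,\dots,u_M$ uniformly from the ball of radius $R=R_j$ in $\mathbb R^k$. Let $A_i,B_i,Q_i$ be the values of $A,B,Q$ at $d_i=\|z_i-u_i\|/R$, and let $A_0=1$. Define
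$$\pi_i=A_i\prod_{i<l<M}(1-A_l),\qquad V=\sum_{i=0}^{M-1}\pi_i\big(V^i+64R^2s^iQ_{i+1}\big)+C_1R^2\sum_{i=1}^{M-1}B_i,\qquad s=A_M.\tag{4}$$
The weights $\pi_i$ are nonnegative and sum to one. Solving copy $i$ reveals $u_{i+1}$, and moving to $u_{i+1}$ activates copy $i+1$.

Let $X=(y,z)$ collect all variables up to level $J$, so that $z$ has dimension $d=JMk$. With the level-$J$ pair $(V,s)$, set
$$F(X)=\tfrac12\|X\|^2-V(X).$$
There are $T=M^J$ targets $v_1,\dots,v_T$. Expanding (4) gives
$$V=U+\sum_{t=1}^Tv_t^\top\psi_t,\qquad\psi_t(X)=\phi_t(z)\rho(y).$$
Here each $\phi_t$ is a product of $J$ weights, and $\sum_t\phi_t=1$. The function $U$ obeys the recursion (4), started from $0$ in place of $v^\top\rho(y)$.

**Lemma 4.1 (Size and smoothness).** There is $\Lambda=CM^3$ such that $\|\nabla^2U\|\le\Lambda$ and, for all $w=(w_y,w_z)$,
$$\sum_t\|\partial_w\psi_t\|\le\Lambda\omega\|w_z\|+\|w_y\|,\qquad\sum_t\|\partial_w^2\psi_t\|\le\Lambda\big(\omega\|w_z\|^2+\|w_y\|^2/\omega\big).$$
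If all $\|v_t\|\le2$, then $F(0)-\inf F\le CT$, and every level-$j$ function satisfies $|V|\le R_{j+1}^2$ where $\|y\|\le3$.

*Proof.* Induction in (4) gives the bound on $|V|$, and also $0\le U\le R_{j+1}^2$ everywhere. Hence $F(0)\le0$ and $F\ge\frac12\|y\|^2-2\|y\|-R_{J+1}^2\ge-CT$.

Each $\pi_i$ has at most $M$ factors, which lie in $[0,1]$ and depend on distinct blocks. At level $j$ this gives
$$\sum_i\|\nabla\pi_i\|\le CM^{3/2}/R_j,\qquad\sum_i\|\nabla^2\pi_i\|\le CM^2/R_j^2 .$$
The function $R_j^2s^iQ_{i+1}$ has gradient norm at most $C\sqrt MR_j$ and Hessian norm at most $CM$. By the product rule and induction, $\|\nabla U\|\le CM^{3/2}R_j$ and $\|\nabla^2U\|\le CM^3$ at level $j$.

In the same way, $\sum_t\|\nabla\phi_t\|$ and $\sum_t\|\nabla^2\phi_t\|$ are at most $CM^3$. The bounds on $\psi_t$ follow from $\|\rho\|\le C\omega$ and $2\|w_z\|\|w_y\|\le\omega\|w_z\|^2+\|w_y\|^2/\omega$. ∎

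**Lemma 4.2 (Stationarity requires the last key).** Suppose that all $\|v_t\|\le2$. If $\|\nabla F(X)\|\le\frac14$, then $s(X)=1$.

*Proof.* If $\|y\|>3$, every factor $A(\|y-v_t\|)$ vanishes near $y$, and $\|\nabla_yF\|\ge\|y\|-2>1$. So assume $\|y\|\le3$. We prove by induction on the level that, for every constant $b\ge0$,
$$\|X-\nabla(V+bs)(X)\|\le\tfrac14\quad\Longrightarrow\quad s(X)=1.\tag{5}$$
At level $0$ the vector in (5) is $(1+c)(y-v)$ for some $c\ge0$. Thus $\|y-v\|\le\frac14$ and $s=1$.

At level $j$, the function $V+bs$ depends on $z_l$ only through $d_l$. For $l<M$, the first sum in the definition of $V$ is affine in $A_l$, with slope at most $130R^2$ in absolute value. By the choice of $C_1$, the joint contribution of $A_l$ and $B_l$ to the derivative in $d_l$ is nonpositive. It is at most $-4R^2$ for $d_l\in[\frac14,\frac12]$. The contributions of $Q_l$ and of $bA_M$ are also nonpositive.

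The $z_l$-block of the vector in (5) is therefore $u_l+(1+c_l)(z_l-u_l)$, where
$$c_l=-\frac{1}{R^2d_l}\,\frac{\partial(V+bs)}{\partial d_l}\ge0 .$$
It follows that $d_l\le2/(1+c_l)$. In particular $d_l\le2$, and $c_l\ge8$ forces $d_l<\frac14$.

For $l<M$, the range $d_l\in[\frac14,\frac12]$ gives $c_l\ge8$, so it is excluded. Thus $A_1,\dots,A_{M-1}\in\{0,1\}$, and $\pi_i=1$ for a single index $i$. The induction hypothesis for copy $i$, with the constant $64R^2Q_{i+1}$, gives $s^i=1$.

If $d_{i+1}\ge\frac14$, the term containing $Q_{i+1}$ now gives $c_{i+1}\ge16/d_{i+1}\ge8$, a contradiction. So $A_{i+1}=1$. Since $\pi_i=1$, this is possible only if $i=M-1$. Hence $s=1$. ∎

### 4.2. Noise and information

The sample losses will be rescalings of $F+Z$, for one of two Gaussian fields $Z$. Let $\nu\ge r$ be a noise level. All components of $\xi$ below are independent standard Gaussians.

For unrestricted algorithms, take $\omega=\sqrt r$ and
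$$Z_\infty(X;\xi)=\frac\nu{\sqrt r}\sum_t\xi_t^\top\psi_t(X).$$
For two evaluations per sample, take $\omega=1$, $n=d+r$ and
$$Z_2(X;\xi)=\nu\big(\xi_1^\top\Pi(X)+b\sqrt n\,\xi_0\big).$$
Here $\Pi$ applies one smooth, nondecreasing, $1$-Lipschitz function to every coordinate. This function is the identity on $[-b,b]$, is bounded by $2b$, and has second derivative at most $C/b$ in absolute value.

We take $b$ so large that $\|\partial_w^2Z_2\|_{L^2}\le\|w\|^2$, and that $\rho$ and all $A_i$, $i\geq1$, vanish on blocks of norm at least $b$. If $\Pi$ changes a block, then both the block and its image have norm at least $b$. Hence $\psi_t\circ\Pi=\psi_t$.

Both fields have the following property, with $\beta=C\Lambda^2r/\nu^2$. For any permitted list of points $X_i$ on one sample, any coefficients $\alpha_i$ and any $t$,
$$\Big\|\sum_i\alpha_i\psi_t(X_i)\Big\|^2\le\beta\operatorname{Var}_\xi\Big(\sum_i\alpha_iZ(X_i;\xi)\Big).\tag{6}$$
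For $Z_\infty$ this is immediate. For $Z_2$ there are at most two points, and $\psi_t$ is bounded and $2\Lambda$-Lipschitz. Therefore
$$\begin{aligned}\|\alpha_1\psi_t(X_1)+\alpha_2\psi_t(X_2)\|&\le C|\alpha_1+\alpha_2|+2\Lambda|\alpha_2|\,\|\Pi(X_2)-\Pi(X_1)\|\\&\le C\Lambda\big(\|\alpha_1\Pi(X_1)+\alpha_2\Pi(X_2)\|+b\sqrt n\,|\alpha_1+\alpha_2|\big),\end{aligned}$$
which gives (6).

**Lemma 4.3 (Sequential estimation).** Let $N_0=\lfloor r^2/(5\beta)\rfloor$. In either model, an algorithm making fewer than $TN_0$ evaluations of $F+Z$ returns a point with $s\ne0$ with probability at most $(J+1)T^2N_0\,e^{-k/12}$.

*Proof.* Fix the algorithm's random seed, and treat its output as one last query. Call the targets and keys *secrets*. There are at most $(J+1)T$ of them. Order them recursively as
$$\text{copy }0,\ u_1,\ \text{copy }1,\ u_2,\ \dots,\ \text{copy }M-1,\ u_M,$$
and number the targets in this order. A query *hits* a target $v$ if $\|y-v\|<\frac12$. It hits a key $u_i$ if $d_i<\frac34$.

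Divide the queries into consecutive phases of length $N_0$. Define an auxiliary run as follows. In phase $t$, compute the replies with the factors $A$ and $B$ of $v_t$ and of all later secrets replaced by zero.

These replies do not depend on any secret after $v_t$. Indeed, the factor $Q$ of a key is multiplied by the factor $A$ of the preceding secret. Also, for $t'>t$, the weight $\phi_{t'}$ contains the factor $A$ of a key that comes after $v_t$. The replies depend on $v_t$ itself only through its linear term.

Call a hit in phase $t$ *early* if it is on $v_t$ or a later secret. The true and auxiliary runs agree until the first early hit, and an output with $s\neq0$ is an early hit. It suffices to bound the probability of an early hit in the auxiliary run.

A query of phase $t$ is independent of all secrets after $v_t$. It hits a given later key with probability at most $(3/4)^k$. A ball of radius $\frac12$ in $\mathbb R^r$ has volume at most $2^{-r}(2\pi e/r)^{r/2}$, and the density of a target is at most $(r/2\pi)^{r/2}$. So the query hits a given later target with probability at most $(\sqrt e/2)^r$.

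For $v_t$ itself, condition on all other secrets and on the earlier replies. We may assume that no early hit on a key has occurred, since this event is determined by the conditioning. The earlier replies on a sample $\xi$ then equal a known vector, minus $\Psi_\xi v_t$, plus Gaussian noise of covariance $\Sigma_\xi$. The rows of $\Psi_\xi$ are the values $\psi_t(X_i)^\top$, and they vanish for queries of earlier phases.

Each query is a function of earlier replies, so the conditional law of $v_t$ is the same as for fixed queries. It is Gaussian with precision
$$rI+\sum_\xi\Psi_\xi^\top\Sigma_\xi^+\Psi_\xi .$$
Here (6) gives $\Psi_\xi\Psi_\xi^\top\preceq\beta\Sigma_\xi$. This justifies the pseudoinverse and shows that each summand has norm at most $\beta$. The ranks of the summands add up to at most $N_0$, so their total trace is at most $\beta N_0$.

The maximal density of $v_t$ has therefore grown by a factor of at most $e^{\beta N_0/(2r)}\le e^{r/10}$. The next query hits $v_t$ with probability at most $(\sqrt e/2)^re^{r/10}\le e^{-r/12}$. A union bound over queries and secrets completes the proof. ∎

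### 4.3. Optimal exponents

**Theorem 4.4 (The value of a shared sample).** Let $\lambda_i=Li^{-a}$ with $L>0$ and $a>1$. As $\varepsilon\to0$,
$$\mathsf N_\infty(\varepsilon)=\varepsilon^{-\max\{3,\,5-a\}+o(1)},\qquad\mathsf N_2(\varepsilon)=\varepsilon^{-4+o(1)} .$$
The lower bounds hold even for algorithms that know $H$.

*Proof.* The order of $\kappa(\varepsilon)$ is $\varepsilon^{a-2}$ for $a<2$, $\log(1/\varepsilon)$ for $a=2$, and $1$ for $a>2$. Theorem 3.6 thus gives the upper bounds.

For the lower bounds, fix $\theta\in(0,1)$ and put
$$\Theta=\varepsilon^{-\theta},\qquad\nu=\frac1{\varepsilon\Theta},\qquad k=\lceil\log^2(1/\varepsilon)\rceil .$$
Below we choose $\alpha\le1$ with $\alpha/\varepsilon^2\to\infty$. Set $x_0=0$ and
$$\ell(x;\xi)=\frac{16\varepsilon^2}{\alpha}\,(F+Z)\Big(\frac{\alpha x}{4\varepsilon};\xi\Big),\qquad M=\big\lfloor(c\alpha/\varepsilon^2)^{1/J}\big\rfloor .$$
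This multiplies gradients by $4\varepsilon$ and Hessians by $\alpha$. All targets have norm at most $2$, except with probability $Te^{-r/2}=o(1)$. On that event, and for small $c$, Lemma 4.1 gives $f(0)-\inf f\le1$.

Since $M\le\varepsilon^{-2/J}$, we can fix $J$ so large that $\Lambda^2d^{a}\le\Theta^{1/2}$ for all small $\varepsilon$. Both $T$ and $N_0$ are polynomially bounded in $1/\varepsilon$. By Lemmas 4.2 and 4.3, the average success probability is $o(1)$ for any budget below
$$TN_0\ \ge\ c\,\frac{\alpha}{\varepsilon^2}\cdot\frac{r\nu^2}{\Lambda^2}\ \ge\ c\,\alpha r\,\varepsilon^{-4}\Theta^{-3}.\tag{7}$$
It remains to choose $\alpha$ and $r$, and to verify the variance and curvature conditions.

*Unrestricted algorithms.* Take $r=\lfloor\nu\rfloor$ if $a<2$, and $r=k$ otherwise. Take $\alpha=\varepsilon r^{1-a}$. Summing the first-derivative bound of Lemma 4.1 over coordinates gives $\mathbb E\|\nabla Z_\infty\|^2\le\nu^2(1+d\Lambda^2)$. The gradient variance of $\ell$ is thus at most $32d\Lambda^2/\Theta^2\le1$.

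Since $r\le\nu$, the same lemma gives
$$\begin{aligned}\|\partial_w^2(F+Z_\infty)\|_{L^2}&\le(1+\Lambda)\|w\|^2+\Big(2+\frac\nu{\sqrt r}\Big)\Lambda\Big(\sqrt r\,\|w_z\|^2+\frac{\|w_y\|^2}{\sqrt r}\Big)\\&\le C\Lambda\nu\Big(\|w_z\|^2+\frac{\|w_y\|^2}r\Big).\end{aligned}$$
So $H$ can be taken diagonal and independent of the secrets. For small $\varepsilon$, its $d$ largest eigenvalues are $C\Lambda r^{1-a}/\Theta\le Ld^{-a}$. Its other $r$ eigenvalues are $C\Lambda r^{-a}/\Theta\le L(d+r)^{-a}$. Assumption 3.1 holds, and (7) gives
$$\mathsf N_\infty(\varepsilon)\ge c\,r^{2-a}\varepsilon^{-3}\Theta^{-3}\ge c\,\varepsilon^{-\max\{3,\,5-a\}+4\theta}.$$

*Two evaluations per sample.* Take $r=k$ and $\alpha=1/\Theta$, so that $n\le2d$. The gradient variance is at most $16n/\Theta^2\le1$. We can take $H=(C\Lambda/\Theta)I_n$, whose eigenvalues are at most $Ln^{-a}$. Now (7) gives $\mathsf N_2(\varepsilon)\ge c\,\varepsilon^{-4+4\theta}$.

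Since $\theta$ was arbitrary, the theorem follows. ∎

## 5. Conclusion

When curvature decays like $i^{-a}$, evaluating samples many times lowers the optimal exponent of the forward-pass count from $4$ to $\max\{3,5-a\}$. The gain is polynomial for every $a>1$, and it is complete at $a=2$. It requires no knowledge of the curvature directions and no auxiliary vector of the size of the model.

The result concerns worst-case evaluation counts for a population objective. It does not establish convergence of MpSub as published. We have not tested Algorithm 1, whose constants and difference spacing were chosen for the proof.

Some natural problems are left. Algorithm 1 uses a fixed radius and a bound on $\kappa$, and a ratio test might supply both. We do not know whether a bounded number of evaluations per sample can attain the optimal exponent. It is also open whether the gain persists when the curvature bound is allowed to rotate with $x$, as in [1], and what it becomes under a limit on the number of parallel rounds, in the spirit of [4, 8].
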